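\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\bfE}{{\bf E}}
\newcommand{\R}{{\bf R}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\ind}{\mathcal{L}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rt}{{\tilde r}}
\newcommand{\rb}{{\bar r}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1:}\par\nopagebreak\smallskip\noindent}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A short proof of stochastic symmetry breaking in the three-state Gaussian Potts-Hopfield model with two patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
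\maketitle

\section{Introduction}

In this paper we give a short proof of the metastate theorem of van Enter and Schaap \cite[Theorem A.1]{vES}. It concerns the mean-field model with $q=3$ Potts states and two Gaussian patterns. The order parameter of this model has four components, and the theorem is formulated after two of them have been put equal to zero. We call the resulting system the {\it reduced} model. The theorem says that its overlap distribution converges in law to the symmetric measure on two opposite points of a circle, with a uniformly distributed direction, and that this limit law is also the Aizenman-Wehr metastate. This is an instance of the chaotic pairs of Newman and Stein \cite{NS}.

\medskip
The proof in \cite{vES} builds on the one that Bovier, van Enter and Niederhauser \cite{BvEN} gave for Ising spins, and we know of no other. One bounds the fluctuations of the free energy functional uniformly on a shrinking annulus, proves that they converge to a Gaussian process on the circle, and shows that this process has a unique minimum up to symmetry. Our proof needs none of these three steps. We add one site to the system, which multiplies the smoothed overlap distribution by an explicit weight. Since all sites play the same role, the disorder at one of them cannot affect the limit law. But reweighting a measure strictly raises the mean of the weight, unless the weight is constant on the support. This leaves room for a single pair, and rotation invariance makes its direction uniform. We obtain the whole theorem, at every positive temperature. We do not obtain the rates that appear in the auxiliary lemmas of \cite{BvEN,vES}.

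\medskip
The idea of playing the effect of a local change of the disorder against an ergodic property goes back to Aizenman and Wehr \cite{AW}. Closest to our use of it is the zero-one law of Newman, Read and Stein \cite[Proposition 1]{NRS} for short-range spin glasses. Where they use ergodicity under translations, we use a classical inequality for symmetric statistics \cite{H}, which is a finite form of the Hewitt-Savage law \cite{HS}. Adding a site is the basic step of the cavity method \cite{MPV}. What we need of these ideas is proved below.

\medskip
With one more lemma the same proof covers the {\it full} model, in which all four components are kept. For $\be>3/2$ we find chaotic 6-tuples, as announced in \cite{vES}, but they are not the three pairs described there. The reason is that the plane of the reduced model misses the global minima of the full free energy. Thus the theorem of \cite{vES} holds for the reduced model (theorem \ref{red}), and has to be modified for the full one (theorem \ref{full}). A reader who wants only theorem \ref{red} can skip sections \ref{ground} and \ref{secfull}.

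\section{Notations and definitions}

The two patterns are $(\xi_i)$ and $(\eta_i)$. The vectors $x_i=(\xi_i,\eta_i)$, $i\geq1$, are independent standard Gaussians in $\R^2$, and $\bfx=(x_i)_{i\geq1}$. We fix $\be>0$. The Hamiltonian is given by
\[-\be H_N=\frac{\be}{N}\sum_{i,j=1}^N(x_i\cdot x_j)\,\de(s_i,s_j).\]
We represent the three spin values by the corners of an equilateral triangle of side 2,
\[s^1=\Big(\frac{2}{\sqrt3},0\Big),\qquad s^2=\Big(-\frac{1}{\sqrt3},1\Big),\qquad s^3=\Big(-\frac{1}{\sqrt3},-1\Big).\]
Then $\de(s,s')=\frac13+\frac12\,s\cdot s'$, so up to a term not depending on the spins
\begin{equation}\label{ham}
-\be H_N=\frac{\be N}{2}\|M_N\|^2,\qquad M_N=\frac1N\sum_{i=1}^Nx_is_i^T .
\end{equation}
Here vectors are columns, and $\|\cdot\|^2$ is the sum of the squared entries. The rows of $M_N$ are the overlaps $\vec q_1,\vec q_2$ of \cite{vES} multiplied by $2/\sqrt3$, the scaling used in the appendix of that paper.

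We consider (\ref{ham}) for two single-spin spaces $S\subset\R^d$, and write $G$ for the group of orthogonal maps of $\R^d$ that preserve $S$.
\begin{itemize}
\item {\it Full model:} $d=2$ and $S=\{s^1,s^2,s^3\}$. The six elements of $G$ realize all permutations of $S$.
\item {\it Reduced model:} only the second coordinate of each spin is kept. Thus $d=1$, $S=\{0,1,-1\}$ and $G=\{1,-1\}$.
\end{itemize}
The induced distribution $\ind_N$ is the law of $M_N$ under the Gibbs measure. It is a random element of the space $\cP$ of probability measures on $\R^{2\times d}$, which carries the weak topology. We write $\mu(h)=\int h\,d\mu$. If the pair $(\bfx,\ind_N)$ converges in law, then the (induced) {\it AW-metastate} is the conditional law, in the limit, of the second component given the first.

As usual we make a Hubbard-Stratonovich transformation. Let $\Lt_N$ be the convolution of $\ind_N$ with the centered Gaussian of covariance $(\be N)^{-1}I$. Expanding the square in $\exp\{\frac{\be N}{2}(\|M_N\|^2-\|z-M_N\|^2)\}$ and summing over the spins, we find that $\Lt_N$ has a density proportional to
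\begin{equation}\label{prod}
e^{-\be N\phi_N(z)}\equiv\prod_{i=1}^NW_{x_i}(z),\qquad
W_x(z)=e^{-\be\|z\|^2/2}\,\frac13\sum_{s\in S}e^{\be x\cdot zs}.
\end{equation}
Each $W_x$ is a positive, bounded, continuous function of $z$. In the reduced model $z\in\R^2$ and
\[\phi_N(z)=\frac12\|z\|^2-\frac{1}{\be N}\sum_{i=1}^N\ln\frac{1+2\cosh(\be x_i\cdot z)}{3}.\]
This is the restriction of the full $\phi_N$ to matrices with vanishing first column. Up to an additive constant it is the function $\phi(z_1,z_2)$ for which Theorem A.1 of \cite{vES} is formulated.

Both models have two symmetries. The exact one is $W_x(zg)=W_x(z)$ for $g\in G$. It makes $\Lt_N$ invariant under $G$ for every $\bfx$. The stochastic one is $W_{Rx}(Rz)=W_x(z)$ for $R\in O(2)$. It makes the averaged measure $\bfE\Lt_N$ invariant under $z\mapsto Rz$. We denote the uniform measure on a $G$-orbit by
\[\nu_z=\frac{1}{|G|}\sum_{g\in G}\de_{zg}.\]

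\section{Ground states}\label{ground}

The difference between the two models is easiest to see from the energy. If in the full model we put $s_i=f(x_i)$, then $M_N\to\bfE[x_1f(x_1)^T]$ almost surely. The states of \cite[section 3.2]{vES} arise when $f$ takes two different values on two complementary half-planes through the origin. The limit then has rank one and squared norm $2/\pi$.

If instead $f(x)$ is the point of $S$ nearest to $x$, the plane is cut into three sectors of $120$ degrees. The limit is now $\frac{3}{\sqrt{8\pi}}I$, with squared norm $9/(4\pi)>2/\pi$. So the energy is lower when all three spin values are used. This is the propeller partition, whose optimality among partitions into three sets is due to Khot and Naor \cite[Corollary 3.4]{KN}. We shall not use their result. Lemma \ref{minfull} is its counterpart at positive temperature.

\section{Positive temperatures}

Let
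\[\phi(z)=\bfE\phi_N(z)=-\be^{-1}\bfE\ln W_{x_1}(z).\]
This function is continuous, tends to infinity with $\|z\|$, and satisfies $\phi(Rzg)=\phi(z)$ for $R\in O(2)$ and $g\in G$. Let $\cM$ be the compact set of its global minimizers. We show that in both models
\begin{equation}\label{orbit}
\mbox{$\cM$ is a single orbit of the action $z\mapsto Rz$ of $O(2)$.}
\end{equation}

\subsection{The reduced model}

Put $T(y)=2\sinh y/(1+2\cosh y)$, and let $\xi$ be $N(0,1)$ distributed.

\begin{lemma}\label{minred}
In the reduced model $\cM=\{z:\|z\|=\rt\}$, where $\rt$ is the largest solution of the mean-field equation
\begin{equation}\label{mf}
r=\bfE\,[\xi\,T(\be r\xi)].
\end{equation}
We have $\rt>0$ if and only if $\be>3/2$.
\end{lemma}

\pf{Proof}
The function $\phi$ depends only on $r=\|z\|$, and Gaussian integration by parts gives
\[\frac{d\phi}{dr}=r-\bfE[\xi\,T(\be r\xi)]=r\,\big(1-\be\,\bfE\,T'(\be r\xi)\big).\]
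With $w=1+2\cosh y$ we have $T'(y)=w^{-1}+3w^{-2}$. Hence $\bfE\,T'(\be r\xi)$ decreases strictly from $2/3$ to $0$ as $r$ runs from $0$ to $\infty$. For $\be\leq3/2$ the derivative is therefore positive on $(0,\infty)$. For $\be>3/2$ it has exactly one zero there, at which it passes from negative to positive values.\eop

A word on normalization. Equation (8) of \cite{vES}, rewritten in terms of $\rt$, has $\frac23\be$ where (\ref{mf}) has $\be$. That factor is a slip: both the fixed point equations (4) of that paper and the function $\phi$ of its appendix lead to (\ref{mf}) as written here.

\subsection{The full model}\label{secfull}

Put $Z(t)=\sum_{s\in S}e^{t\,x\cdot s}$, where $x$ is a standard Gaussian in $\R^2$.

\begin{lemma}\label{minfull}
In the full model $\cM=\{\rb R:R\in O(2)\}$. Here $\rb=0$ for $\be\leq3/2$, and for $\be>3/2$ the number $\rb$ is the unique positive solution of
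\[\be\,\bfE\big[1-Z(2\be r)/Z(\be r)^2\big]=1.\]
\end{lemma}

\pf{Proof}
First we show that the columns $a,b$ of a minimizer $z$ are orthogonal. We may assume that both are nonzero. With $U=\be\,x\cdot b$ and $V=\sqrt3\,\be\,x\cdot a$ we have, since $\bfE\,x\cdot a=0$,
\[\phi(z)=\frac12(\|a\|^2+\|b\|^2)-\frac1\be\,\bfE\ln\frac{e^V+2\cosh U}{3}.\]
Fix the lengths of $a$ and $b$ and vary the angle between them. Then $\phi$ is a continuous function of $\rho=\bfE[UV]=\sqrt3\be^2a\cdot b$. Unless $a$ and $b$ are parallel, $(U,V)$ has a Gaussian density $\gamma$, and $\partial_\rho\gamma=\partial_u\partial_v\gamma$ (Plackett's identity \cite{P}, immediate by Fourier transform). Integrating by parts twice we get $\be\,d\phi/d\rho=\bfE\,\kappa(U,V)$, where
\[\kappa(u,v)=-\partial_u\partial_v\ln(e^v+2\cosh u)=\frac{2\sinh u}{e^v+2c+c^2e^{-v}},\qquad c=2\cosh u.\]
Since $\kappa$ is odd in $u$ and $\gamma(-u,-v)=\gamma(u,v)$, this becomes
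\[\be\,\frac{d\phi}{d\rho}=\int_0^\infty\!\!\int_0^\infty[\kappa(u,v)-\kappa(u,-v)]\,[\gamma(u,v)-\gamma(u,-v)]\,du\,dv.\]
The first bracket is positive because $c>1$, and the second has the sign of $\rho$. So $\phi$ is minimal only at $\rho=0$.

Thus $s^1$ is an eigenvector of $z^Tz$. Every $zg$ with $g\in G$ is also a minimizer, so $s^2$ is an eigenvector too. These two vectors are neither parallel nor orthogonal, so the symmetric matrix $z^Tz$ is a multiple of $I$. Hence $z=rR$ with $r\geq0$ and $R\in O(2)$, and $\phi(z)=\phi(rI)$.

It remains to find $r$. Let $p_s=e^{\be r\,x\cdot s}/Z(\be r)$. Gaussian integration by parts, together with $\|s-s'\|=2$ for $s\neq s'$, gives
\begin{align*}
\frac{d}{dr}\phi(rI)&=2r-\bfE\sum_sp_s\,x\cdot s
=2r-\frac{\be r}{2}\,\bfE\sum_{s,s'}p_sp_{s'}\|s-s'\|^2\\
&=2r\Big(1-\be\,\bfE\big[1-Z(2\be r)/Z(\be r)^2\big]\Big).
\end{align*}
For almost every $x$ the three numbers $x\cdot s$ are distinct. Then $\ln Z$ is strictly convex, so $Z(2t)/Z(t)^2$ increases strictly on $[0,\infty)$, from $1/3$ to $1$. The last expectation thus decreases strictly from $2/3$ to $0$, and we conclude as in lemma \ref{minred}.\eop

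\section{Stochastic symmetry breaking for $q=3$}

The first theorem is Theorem A.1 of \cite{vES}.

\begin{theorem}\label{red}
Consider the reduced model at any $\be>0$. Put $m(\theta)=(\rt\cos\theta,\rt\sin\theta)$, with $\rt$ as in lemma \ref{minred}, and draw $\theta$ uniformly from $[0,\pi)$. Then
\[\ind_N\toD\frac12\de_{m(\theta)}+\frac12\de_{-m(\theta)}.\]
The AW-metastate exists, and for almost every $\bfx$ it equals the law of the right-hand side.
\end{theorem}

\begin{theorem}\label{full}
Consider the full model at any $\be>0$. Take $\rb$ as in lemma \ref{minfull}, and draw $R$ from the Haar measure on $O(2)$. Then
\[\ind_N\toD\frac16\sum_{g\in G}\de_{\rb Rg}.\]
The AW-metastate exists, and for almost every $\bfx$ it equals the law of the right-hand side.
\end{theorem}

We prove the two theorems together, from three lemmas that hold in both models. The first two are standard. The third replaces the fluctuation analysis.

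\begin{lemma}\label{laplace}
For every open set $\cO\supset\cM$ we have $\Lt_N(\cO)\to1$ almost surely.
\end{lemma}

\begin{lemma}\label{bessel}
If $F:\cP\to[-1,1]$ is measurable and $A\subset\{1,\dots,N\}$ has $k\geq1$ elements, then
\[\Var\big(\bfE[F(\Lt_N)\,|\,x_i,\ i\in A]\big)\leq\frac{1}{\lfloor N/k\rfloor}.\]
\end{lemma}

\begin{lemma}\label{single}
Suppose that $\Lt_N$ converges in law along a subsequence to a random measure $\mu\in\cP$. Then almost surely $\mu=\nu_z$ for some $z\in\cM$.
\end{lemma}

\pf{Proof of lemma \ref{laplace}}
The function $\phi_N(z)-\frac12\|z\|^2$ vanishes at $0$ and is Lipschitz with constant $\frac2N\sum_{i\leq N}\|x_i\|$. By the strong law of large numbers, almost surely these constants are bounded by some $C=C(\bfx)$, and $\phi_N\to\phi$ at all rational points. Fix such an $\bfx$. Then $\phi_N\to\phi$ uniformly on compact sets, and $\phi_N(z)\geq\|z\|$ for $\|z\|\geq L\equiv2C+2$.

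Let $\phi_0=\min\phi\leq\phi(0)=0$. There are $\ep\in(0,1)$ and a ball $B$ around a point of $\cM$ such that, for all large $N$, we have $\phi_N\geq\phi_0+2\ep$ on the compact set $\{\|z\|\leq L\}\setminus\cO$ and $\phi_N\leq\phi_0+\ep$ on $B$. Therefore
\[\Lt_N(\cO^c)\leq\frac{1}{|B|}\left(\int_{\|z\|\leq L}e^{-\be N\ep}\,dz+\int_{\|z\|>L}e^{-\be N(\|z\|-1)}\,dz\right),\]
which tends to zero.\eop

\pf{Proof of lemma \ref{bessel}}
Let $Y=F(\Lt_N)-\bfE F(\Lt_N)$. By (\ref{prod}) this is a symmetric function of $x_1,\dots,x_N$. Take $n=\lfloor N/k\rfloor$ disjoint sets $A_1=A,A_2,\dots,A_n$ of $k$ sites each, and put $Y_j=\bfE[Y\,|\,x_i,\ i\in A_j]$. The $Y_j$ are independent and centered, they have a common variance $v$, and $\bfE[YY_j]=v$. Hence
$0\leq\bfE(Y-\sum_jY_j)^2=\bfE Y^2-nv\leq1-nv$.\eop

\pf{Proof of lemma \ref{single}}
Almost surely $\mu$ is $G$-invariant, because every $\Lt_N$ is, and $\mu(\cM)=1$, by lemma \ref{laplace}. Fix a bounded continuous function $h$ on $\R^{2\times d}$, and define for $x\in\R^2$
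\[J_N(x)=\bfE\,\frac{\Lt_N(hW_x)}{\Lt_N(W_x)},\qquad J(x)=\bfE\,\frac{\mu(hW_x)}{\mu(W_x)}.\]
The quotient is a continuous function of the measure and is bounded by $\sup|h|$. So $J_N\to J$ pointwise and boundedly along the subsequence.

Now add a site. By (\ref{prod}) the measure $\Lt_{N+1}$ is $\Lt_N$ reweighted by $W_{x_{N+1}}$, and $x_{N+1}$ is independent of $\Lt_N$. Thus
\[J_N(x_{N+1})=\bfE[\Lt_{N+1}(h)\,|\,x_{N+1}].\]
By lemma \ref{bessel} the variance of $J_N$ under the standard Gaussian measure tends to zero, so $J$ is constant almost everywhere. As $\cM$ is compact, $J$ is continuous by dominated convergence. Hence $J(x)=J(0)$ for every $x$. By (\ref{orbit}) the function $W_0(z)=e^{-\be\|z\|^2/2}$ is constant on $\cM$, so $J(0)=\bfE\,\mu(h)$. We have shown that
\[\bfE\,\frac{\mu(hW_x)}{\mu(W_x)}=\bfE\,\mu(h)\]
for every $x$ and every bounded continuous $h$. The choice $h=W_x$ gives
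\[\bfE\,\frac{\mu(W_x^2)-\mu(W_x)^2}{\mu(W_x)}=0.\]
The numerator is a variance. So almost surely $W_x$ is constant on the support of $\mu$. This holds simultaneously for all rational $x$, and then by continuity for all $x$.

Two points $z,z'$ of the support have the same norm, and therefore satisfy
\[\sum_{s\in S}e^{\be x\cdot zs}=\sum_{s\in S}e^{\be x\cdot z's}\qquad\mbox{for all }x\in\R^2.\]
Distinct exponentials are linearly independent, so the list $(z's)_{s\in S}$ is a permutation of $(zs)_{s\in S}$. In the reduced model this says that $z'=\pm z$. In the full model the permutation is realized by some $g\in G$, and since $S$ spans $\R^2$ we get $z'=zg$. In both cases $\mu$ lives on one $G$-orbit, and by $G$-invariance it is uniform there.\eop

\pf{Proof of theorems \ref{red} and \ref{full}}
By lemma \ref{laplace} the averaged measures $\bfE\Lt_N$ are tight. Hence so are the laws of the $\Lt_N$. Indeed, choose compact sets $K_j$ with $\sup_N\bfE\Lt_N(K_j^c)\leq\ep4^{-j}$. By Markov's inequality, with probability at least $1-\ep$ the measure $\Lt_N$ lies in the compact set $\{\nu\in\cP:\nu(K_j^c)\leq2^{-j}\mbox{ for all }j\geq1\}$.

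Let $\mu$ be any subsequential limit in law. Its average $\bfE\mu$ is an $O(2)$-invariant probability measure on $\cM$. By (\ref{orbit}) there is only one such measure, the image $\lambda$ of the Haar measure. By lemma \ref{single}, almost surely $\mu=\nu_z$ for every $z$ in the support of $\mu$. So for every bounded continuous $F$ on $\cP$,
\[\bfE F(\mu)=\bfE\int F(\nu_z)\,\mu(dz)=\int F(\nu_z)\,\lambda(dz).\]
The right-hand side does not depend on the subsequence. Thus $\Lt_N\toD\nu_\zeta$, where $\zeta$ has law $\lambda$.

Next let $f$ be a bounded continuous function of $x_1,\dots,x_k$. By lemma \ref{bessel} and the Cauchy-Schwarz inequality, the covariance of $f$ and $F(\Lt_N)$ tends to zero. The pairs $(\bfx,\Lt_N)$ are tight, and the products $fF$ determine a joint law. Hence
\[(\bfx,\Lt_N)\toD(\bfx,\nu_\zeta),\qquad\mbox{with $\zeta$ independent of $\bfx$.}\]
Here we may replace $\Lt_N$ by $\ind_N$, because the convolution moves a measure by at most $\sqrt{2d/(\be N)}$ in the bounded Lipschitz metric, which metrizes $\cP$. So $\ind_N\toD\nu_\zeta$, and the AW-metastate is the law of $\nu_\zeta$. By lemmas \ref{minred} and \ref{minfull} this is the law stated in theorem \ref{red} and theorem \ref{full} respectively.\eop

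We close with two remarks. First, for $\be>3/2$ the six points in theorem \ref{full} are distinct invertible matrices. No two of them are opposite, since $-I\notin G$. The three circles of \cite{vES} consist of matrices of rank one, so in the full model they carry no mass in the limit.

Second, the proof of theorem \ref{red} applies equally to Ising spins. One takes $S=\{1,-1\}$, replaces $\frac13$ by $\frac12$ in (\ref{prod}), and uses $T=\tanh$ in lemma \ref{minred}, where the threshold becomes $\be=1$. This gives Theorem 3 of \cite{BvEN}.

\begin{thebibliography}{mmmm}
\bibitem[AW]{AW} M. Aizenman and J. Wehr, {\em Rounding effects of quenched randomness on first-order phase transitions}, Commun. Math. Phys. {\bf 130}, 489--528 (1990).
\bibitem[BvEN]{BvEN} A. Bovier, A.C.D. van Enter and B. Niederhauser, {\em Stochastic symmetry-breaking in a Gaussian Hopfield model}, J. Stat. Phys. {\bf 95}, 181--213 (1999), cond-mat/9807086.
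\bibitem[vES]{vES} A.C.D. van Enter and H.G. Schaap, {\em Infinitely many states and stochastic symmetry in a Gaussian Potts-Hopfield model}, cond-mat/0112025 (2001). Section, equation and theorem numbers refer to this preprint.
\bibitem[HS]{HS} E. Hewitt and L.J. Savage, {\em Symmetric measures on Cartesian products}, Trans. Amer. Math. Soc. {\bf 80}, 470--501 (1955).
\bibitem[H]{H} W. Hoeffding, {\em A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. {\bf 19}, 293--325 (1948).
\bibitem[KN]{KN} S. Khot and A. Naor, {\em Approximate kernel clustering}, Mathematika {\bf 55}, 129--165 (2009), arXiv:0807.4626.
\bibitem[MPV]{MPV} M. M\'ezard, G. Parisi and M.A. Virasoro, {\em Spin Glass Theory and Beyond}, World Scientific (1987).
\bibitem[NRS]{NRS} C.M. Newman, N. Read and D.L. Stein, {\em Proof of single-replica equivalence in short-range spin glasses}, Phys. Rev. Lett. {\bf 130}, 077102 (2023), arXiv:2207.10208.
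\bibitem[NS]{NS} C.M. Newman and D.L. Stein, {\em Thermodynamic chaos and the structure of short-range spin glasses}, in Mathematical Aspects of Spin Glasses and Neural Networks, Progress in Probability 41, Birkh\"auser, Boston, 243--287 (1998).
\bibitem[P]{P} R.L. Plackett, {\em A reduction formula for normal multivariate integrals}, Biometrika {\bf 41}, 351--360 (1954).
\end{thebibliography}
\end{document}
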